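\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathop{{}\mathbb E}}
\title{A tight lower bound on the sampling rate in Samorodnitsky's rank inequality for graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\nu$ be the nullity function of a binary matroid, and let $S$ and $T$ be random subsets of densities $p$ and $t$. Samorodnitsky's inequality for noisy functions bounds $\ln \E 2^{\nu(S)}$ by $\ln 2\cdot \E\nu(T)$ when $t\ge\log_2(1+p)$. We ask how far $t$ can be lowered if $\ln 2$ may be replaced by any constant $K(p,t)$.

For general binary matroids it cannot be lowered. For graphs, and for regular matroids, we show that a constant exists if and only if $t>p$. For graphs and $t=(1+\eta)p$, the best constant is $(1+o(1))/(6\eta)$ when first $p$ and then $\eta$ tend to zero, and complete graphs are asymptotically extremal. With a base $Q>2$ in place of $2$, the critical ratio $t/p$ for graphs tends, as $p\to0$, to $\frac{Q(Q-2)}{2(Q-1)\ln(Q-1)}$. We give applications to tail bounds for the cycle rank, to weight distributions, and to counting cycles and cuts.
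\end{abstract}

\section{Introduction}

We study the extent to which the expected nullity of a random set in a matroid controls the exponential moments of the nullity of a somewhat sparser random set.

Let $M$ be a matroid on a finite set $E$, with rank function $r$ and nullity $\nu(S)=|S|-r(S)$. If $M$ comes from a graph (loops and parallel edges are allowed), $\nu(S)$ is the cycle rank of the subgraph with edge set $S$. We write $S\sim p$ if each element belongs to $S$ independently with probability $p$. Given a base $Q\ge2$, let
\[
L_M(p)=\ln\E_{S\sim p}Q^{\nu(S)},\qquad N_M(t)=\E_{T\sim t}\nu(T).
\]
For a graph, $L_M$ is the normalized free energy of the random-cluster model (the Ising model if $Q=2$), and $N_M$ is the expected cycle rank of percolation. We are interested in the inequality
\begin{equation}\label{main}
L_M(p)~\le~K\cdot N_M(t),\qquad 0<p,t<1 .
\end{equation}

Samorodnitsky \cite{Sam1} bounded the $\ell_q$ norm of a noisy function on the boolean cube by the norms of its conditional expectations. For $q=2$ and the characteristic function of a linear code, his bound is (\ref{main}) for binary matroids, with $Q=2$, $K=\ln2$ and $t=p^{1/(2\ln 2)}$ \cite[Lemma 1.8]{Sam1}. He derived from it bounds on weight distributions, a tail bound, and an inequality for graphs \cite[Corollaries 1.7, 1.9, 1.11]{Sam1}. The sampling rate was lowered to $t=\log_2(1+p)$ in \cite[Proposition 1.3]{Sam2}. See \cite{HSS,AHO} for applications to decoding and for extensions.

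A single loop shows that the rate $\log_2(1+p)$ is optimal if one insists on $K=\ln2$. In the applications, however, one usually knows that $N_M(t)=o(|E|)$, so that the value of $K$ is immaterial and only $t$ matters. This raises the question of the smallest $t$ for which (\ref{main}) holds with some $K$ independent of $M$. To our knowledge, no rate below $\log_2(1+p)$ was known for graphs.

Let $K_Q(p,t)\in(0,\infty]$ be the least $K$ for which (\ref{main}) holds for all graphs. Our first result answers the question.

\begin{theorem}\label{thm:fixed}
Let $0<p<1$.
\begin{enumerate}
\item $K_2(p,t)$ is finite if and only if $t>p$. Moreover, for $Q=2$ and $t>p$, (\ref{main}) holds for all regular matroids, with $K$ depending only on $p$ and $t$.
\item For every $Q>2$ there is $t\in(p,1)$ with $K_Q(p,t)=\infty$.
\item For $Q=2$ and $t<\log_2(1+p)$, no $K$ satisfies (\ref{main}) for all binary matroids.
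\end{enumerate}
\end{theorem}

Thus for graphs the rate can be brought arbitrarily close to $p$ but not to $p$ itself, and the base $2$ used in \cite{Sam1} is the largest one for which this is possible. The third claim is a simple observation about random codes, included for contrast.

For small $p$ we find the critical rate for every $Q\ge 2$, and the asymptotically exact constant near this rate. Let
\[
s_2=1,\qquad s_Q=\frac{Q(Q-2)}{2(Q-1)\ln(Q-1)}\quad(Q>2).
\]
Writing $u=\ln(Q-1)$ we have $s_Q=\sinh(u)/u$, so $s_Q$ increases continuously from $1$ to $\infty$.

\begin{theorem}\label{thm:sparse}
Fix $Q\ge2$ and $s>0$.
\begin{enumerate}
\item If $s<s_Q$, then $K_Q(p,sp)=\infty$ for all sufficiently small $p$. If $s=s_Q$, then $K_Q(p,sp)\to\infty$ as $p\to0$.
\item If $s=(1+\eta)s_Q$ with $\eta>0$, then $K_Q(p,sp)$ stays bounded as $p\to0$. Its lower and upper limits are both equal to
\begin{equation}\label{asymp}
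(1+o(1))\cdot\begin{cases}\dfrac1{6\eta}&Q=2\\[3mm] \dfrac{2(Q-2)\ln(Q-1)}{9Q\,\eta^2}&Q>2\end{cases}
\end{equation}
where $o(1)$ tends to zero with $\eta$. The lower bound is given by complete graphs.
\end{enumerate}
\end{theorem}

\begin{remark}
The examples rest on a known phenomenon. On the complete graph the phase transition of the random-cluster model is continuous for $Q\le2$ and discontinuous for $Q>2$ \cite{BGJ}, and $1/s_Q$ is its location in our normalization. Most of our work goes into showing that no graph is a better example.

That the rate $p$ is the right one for $Q=2$ is suggested by the coincidence of the Ising and percolation thresholds on trees \cite{Lyons}. Branching arguments on covering trees were applied to cycle codes in \cite{DZ,NZ}. The difficulty in (\ref{main}) is that no additive error is allowed, while $N_M(t)$ may be arbitrarily small compared to $|E|$. We deal with this by passing to a minor-minimal counterexample, in which errors proportional to $|E|$ turn out to be affordable (Lemma~\ref{lem:critical}).

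Two questions are not settled here. For fixed $p$, we do not find the order of growth of $K_2(p,t)$ as $t\downarrow p$, nor the exact critical rate when $Q>2$.
\end{remark}

\subsection{Applications}

\subsubsection{Upper tails of the cycle rank}
The tail bound in \cite[Corollary 1.9]{Sam1} decays as $2^{-\Delta}$. Say that a pair $(p,t)$ \emph{admits base} $Q$ if there is $K$ such that, for all graphs and all $\Delta\ge0$,
\[
\Pr_{S\sim p}\Big\{\nu(S)\ge K\cdot\E_{T\sim t}\nu(T)+\Delta\Big\}~\le~Q^{-\Delta}.
\]

\begin{corollary}\label{cor:tail}
Every pair $p<t$ admits base $2$. For every $Q>2$ and every $p$, some pair $(p,t)$ with $t>p$ does not admit base $Q$.

Furthermore, fix $s>1$ and $Q\ge2$, and define $Q^*$ by $s_{Q^*}=s$. For all sufficiently small $p$, the pair $(p,sp)$ admits base $Q$ if $Q<Q^*$, and does not if $Q>Q^*$.
\end{corollary}

\subsubsection{Weight distributions, cycles and cuts}
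Let $M$ be represented by a generating matrix of a binary code $C$ of length $n$, and let $(b_0,\dots,b_n)$ be the weight distribution of $C^\perp$. Exactly $2^{\nu(S)}$ words of $C^\perp$ are supported in $S$, so for $Q=2$ we have $L_M(p)=\ln\sum_ib_ip^i$. If $N_M(t)=o(n)$, then \cite{Sam2} gives $b_i\le2^{o(n)}(2^t-1)^{-i}$.

\begin{corollary}\label{cor:weights}
Fix $0<t<1$, and let $M$ be regular.
\begin{enumerate}
\item For a family of such matroids with $N_M(t)=o(n)$, we have $b_i\le2^{o(n)}\,t^{-i}$ for all $i$.
\item If $T\sim t$ is an independent set with probability at least $1/2$, then for every $p<t$ we have $\sum_ib_ip^i\le B$, where $B$ depends only on $p$ and $t$.
\end{enumerate}
\end{corollary}

In particular, a graph whose random subgraph of density $t$ is a forest with probability at least $1/2$ has at most $Bp^{-i}$ cycles of length $i$. A graph which stays connected with probability at least $1/2$, when its edges fail independently with probability $t$, has at most $Bp^{-i}$ cuts of size $i$. Neither bound involves the size of the graph.

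We mention a related recent result \cite{HKMU}. For every binary linear code, the conditional Shannon entropy of a random word of $C^\perp$, sent over a symmetric channel with Bhattacharyya parameter $p$, is at most $N_M(p)$. Theorem~\ref{thm:fixed} shows that the larger quantity $\log_2\sum_ib_ip^i$ obeys no such bound, even for graphs and even up to a constant factor.

Section~\ref{sec:sparse} contains the proof of Theorem~\ref{thm:sparse}, and Section~\ref{sec:fixed} that of Theorem~\ref{thm:fixed}. A calculus lemma and the corollaries are left to Section~\ref{sec:rest}.

\section{Proof of Theorem~\ref{thm:sparse}}\label{sec:sparse}

In this section $C$ denotes constants depending only on $Q$, and $A$ is the adjacency matrix (with multiplicities) of a loopless graph $G=(V,E)$. We drop the subscripts of $L$ and $N$ when the matroid is clear.

Let $\xi$ equal $\sqrt{Q-1}$ with probability $1/Q$, and $-1/\sqrt{Q-1}$ otherwise. For $m$ between these two values, let $I(m)$ be the relative entropy, with respect to the law of $\xi$, of the law on the same two points with mean $m$. For $0\le\theta\le1$, let $J(\theta)=\theta+(1-\theta)\ln(1-\theta)=\sum_{k\ge2}\frac{\theta^k}{k(k-1)}$. Define
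\[
\Lambda(c)=\max_m\Big\{\frac{cm^2}2-I(m)\Big\},\qquad
\Gamma(c)=\max_\theta\Big\{\frac{c\theta^2}2-J(\theta)\Big\},\qquad
\kappa(s)=\sup_{c:\,\Lambda(c)>0}\frac{\Lambda(c)}{\Gamma(sc)}.
\]
Since $J'(\theta)=-\ln(1-\theta)$, the maximum defining $\Gamma(c)$ is attained at the largest root of $1-\theta=e^{-c\theta}$.

\begin{lemma}\label{lem:calc}
We have $I(m)\ge m^2/(2s_Q)$, and $\Lambda(c)>0$ if and only if $c>1/s_Q$. The value $\kappa(s)$ is at least $(Q-1)/s$, and is finite if and only if $s>s_Q$. As $\eta\downarrow0$, $\kappa((1+\eta)s_Q)$ is given by (\ref{asymp}).
\end{lemma}

\begin{proposition}\label{pro:lower}
For every $s>0$, complete graphs give $\liminf_{p\to0}K_Q(p,sp)\ge\kappa(s)$. If $s<s_Q$, then $K_Q(p,sp)=\infty$ for all sufficiently small $p$.
\end{proposition}

\begin{proposition}\label{pro:upper}
Let $0<\zeta\le1/2$, and assume that $s'=s/(1+\zeta)^2>s_Q$. Put $\omega=\ln(1/\zeta)$ if $Q=2$, and $\omega=1/\zeta$ if $Q>2$. Then for all sufficiently small $p$,
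\[
K_Q(p,sp)~\le~\kappa(s')+C\omega .
\]
\end{proposition}

These three claims imply the theorem. The first part, and boundedness in the second, are immediate. For $s=(1+\eta)s_Q$ with $\eta$ small, take $\zeta=\eta^{3/2}$. Then $\kappa(s')=(1+o(1))\kappa(s)$ and $\omega=o(\kappa(s))$, so that the two propositions match and give (\ref{asymp}). We turn to their proofs.

\subsection{Proof of Proposition~\ref{pro:lower}}

We use the rank 2 approximation of Bencs, Borb\'enyi and Csikv\'ari \cite{BBC}, in the following form. Let $\xi_v$, $v\in V$, be independent copies of $\xi$, and let
\[
Z(p)=\E\prod_{uv\in E}(1+p\,\xi_u\xi_v).
\]
Write each factor as $(1-p)+p(1+\xi_u\xi_v)$. The term $1+\xi_u\xi_v$ vanishes if $\xi_u\ne\xi_v$, and otherwise is the inverse of the probability of the common value. Expanding the product gives
\begin{equation}\label{rank2}
Z(p)=\E_{S\sim p}\prod_H\Big(Q^{\nu(H)-1}+\big(\tfrac Q{Q-1}\big)^{\nu(H)-1}\Big),
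\end{equation}
where $H$ runs over the components of $(V,S)$. A tree contributes $1$, and any other component contributes between $Q^{\nu(H)-1}$ and $Q^{\nu(H)}$. Hence $L(p)\ge\ln Z(p)$, with equality for $Q=2$.

Let $G$ be $d$-regular on $n$ vertices, and let $p\le1/2$. Apply the Gibbs variational inequality to $\ln Z(p)$, with the product law in which every $\xi_v$ has mean $m$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, optimizing over $m$ gives
\begin{equation}\label{regular-graph}
L(p)~\ge~n\big(\Lambda(pd)-Q^2p^2d\big).
\end{equation}

Fix $c$ with $\Lambda(c)>0$, and let $G$ be the complete graph on $n=\lceil c/p\rceil$ vertices. By (\ref{regular-graph}), $L(p)\ge(\Lambda(c)-o(1))n$ as $p\to0$. By \cite{ER}, the expected number of components of $(V,T)$, for $T\sim sp$, is $\big(1-\theta-\frac{sc}2(1-\theta)^2+o(1)\big)n$, where $\theta$ is the largest root of $1-\theta=e^{-sc\theta}$. Therefore
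\[
\frac{N(sp)}n~\to~sc\,\theta-\frac{sc\,\theta^2}2-\theta~=~\frac{sc\,\theta^2}2-J(\theta)~=~\Gamma(sc).
\]
This proves the first claim.

If $s<s_Q$, choose $1/s_Q<c<1/s$ and let $d=\lceil c/p\rceil$. Fix $p$ so small that the right hand side of (\ref{regular-graph}) is positive, and take $d$-regular graphs of girth $g\to\infty$ \cite{ES}. An edge lies on a cycle of $T\sim sp$ with probability at most $(sp(d-1))^{g-1}\le(sc)^{g-1}$. Hence $N(sp)=o(n)$, whereas $L(p)=\Omega(n)$. \qed

\subsection{Proof of Proposition~\ref{pro:upper}}

Call a matroid \emph{critical} for $(p,t,K)$ if it violates (\ref{main}) while all its proper minors satisfy it. If (\ref{main}) fails in a minor-closed class, then the class has a critical member.

\begin{lemma}\label{lem:critical}
Let $p<t<1$, $\beta=t/p-1$ and $K\ge Q$, and let $M$ be critical. For $e\in E$, and random subsets $S,T$ of $E\setminus e$, put
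\[
\tau_e=\Pr_{T\sim t}\{T\text{ spans }e\},\qquad
g_e(p)=(Q-1)\,\frac{\E_{S\sim p}Q^{\nu(S)}1_{\{S\text{ spans }e\}}}{\E_{S\sim p}Q^{\nu(S)}}.
\]
Then $\tau_e<(Q-1)/K$ and $g_e(p)>\beta$ for every $e$. Consequently, a circuit of size $k$ satisfies $t^{k-1}<(Q-1)/K$, and for all $p\le p'\le1$,
\begin{equation}\label{growth}
N(t)\le\frac{Q-1}K\,|E|,\qquad L(p')-L(p)\ge\frac{\beta(p'-p)}Q\,|E| .
\end{equation}
\end{lemma}

\begin{proof}
Evaluate $L$ and $g_e$ at $p$, and $N$ at $t$. Conditioning on the element $e$ gives
\begin{equation}\label{del}
L_M=L_{M\setminus e}+\ln(1+pg_e),\qquad N_M=N_{M\setminus e}+t\tau_e,
\end{equation}
and, if $e$ is not a loop,
\begin{equation}\label{con}
L_{M/e}=L_{M\setminus e}+\ln(1+g_e),\qquad N_{M/e}=N_{M\setminus e}+\tau_e .
\end{equation}
Comparing $M$ with $M\setminus e$, we get $Kt\tau_e<\ln(1+pg_e)\le p(Q-1)$. So $g_e>0$ and $\tau_e<(Q-1)/K<1$, and in particular $e$ is not a loop. Comparing $M$ with $M/e$, we get $\ln(1+g_e)-\ln(1+pg_e)<K(1-t)\tau_e$. Eliminating $\tau_e$ from the two inequalities,
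\[
\frac{t\,g_e}{1+g_e}~\le~t\ln(1+g_e)~<~\ln(1+pg_e)~\le~pg_e,
\]
that is, $g_e>\beta$.

An element of a circuit of size $k$ has $\tau_e\ge t^{k-1}$. The nullity of $T$ is at most the number of elements lying in circuits of $T$, so $N(t)\le\sum_e\tau_e$. Finally, $\nu$ is supermodular, so the law of $S\sim x$ tilted by $Q^{\nu(S)}$ satisfies the FKG inequality \cite{FKG}. The increasing event that $S$ spans $e$ is therefore nonnegatively correlated with $|S|$, which means that $g_e(x)$ is nondecreasing in $x$. Differentiating (\ref{del}) with respect to the probability of each element in turn, we get for $x\ge p$ that
\[
L'(x)=\sum_e\frac{g_e(x)}{1+xg_e(x)}\ge\frac{\beta|E|}Q .\qedhere
\]
\end{proof}

We also need three estimates, whose proofs are postponed to the next subsection. The first is a mean-field upper bound, of the kind studied in \cite{BM,Eldan}. Here $\xi=(\xi_v)$, $m=(m_v)$, and $\|\cdot\|_F$ is the Frobenius norm.

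\begin{lemma}\label{lem:mf}
For a symmetric matrix $W$ with zero diagonal, and for $0<\zeta\le1/2$,
\[
\ln\E e^{\frac12\xi^\top W\xi}~\le~\max_m\Big\{\frac{1+\zeta}2\,m^\top Wm-\sum_vI(m_v)\Big\}+C\ln(1/\zeta)\,\|W\|_F^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:perc}
For every $\theta\in[0,1]^V$ we have $N(t)\ge\frac t2\,\theta^\top A\theta-\sum_vJ(\theta_v)-t^2|E|$.
\end{lemma}

\begin{lemma}\label{lem:cyclic}
For $p\le1/2$ and $R\ge1$ we have $L(p)\le\ln Z(p)+C\big(p|E|/R+R\,\|pA\|_F^2\big)$.
\end{lemma}

We first compare the functionals appearing in Lemmas~\ref{lem:mf} and~\ref{lem:perc}. Write $\kappa=\kappa(s')$ and $t=sp$. Given a number $m$ in the domain of $I$, let $\theta=|m|/\sqrt{s'\kappa}$. By Lemma~\ref{lem:calc}, $\theta\le1$. If $0<\theta<1$, choose $c$ so that $1-\theta=e^{-s'c\theta}$. Then $\theta$ attains the maximum in $\Gamma(s'c)$, and
\[
\kappa J(\theta)~=~\frac{cm^2}2-\kappa\,\Gamma(s'c)~\le~\frac{cm^2}2-\Lambda(c)~\le~I(m).
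\]
By continuity in $m$, the inequality $\kappa J(\theta)\le I(m)$ holds for $\theta\in\{0,1\}$ too. Apply it to each coordinate of a vector $m$. Since $A$ has nonnegative entries and $t=s'(1+\zeta)^2p$, Lemma~\ref{lem:perc} gives
\begin{equation}\label{compare}
\frac{(1+\zeta)^2p}2\,m^\top Am-\sum_vI(m_v)~\le~\kappa\Big(\frac t2\,\theta^\top A\theta-\sum_vJ(\theta_v)\Big)~\le~\kappa\big(N(t)+t^2|E|\big).
\end{equation}

Now let $G$ be critical for $(p,t,K)$, where $K\ge2Q$. It has no loops. If two vertices are joined by $a\ge 2$ edges, then $\tau_e<1/2$ gives $(1-t)^{a-1}>1/2$. So $T$ contains exactly two of these edges with probability at least $a(a-1)t^2/4$. Nullity is superadditive over disjoint sets of edges, and summing over pairs of vertices gives
\begin{equation}\label{frob}
\|tA\|_F^2~\le~8N(t)+2t^2|E| .
\end{equation}

Let $p'=(1+\zeta)p<t$, and let $\Delta=\zeta(s-1)p|E|/Q$. By (\ref{growth}), $L(p)\le L(p')-\Delta$. The factors defining $Z(p')$ are nonnegative, so $Z(p')\le\E\exp(\frac{p'}2\xi^\top A\xi)$. Lemma~\ref{lem:mf}, together with (\ref{compare}) and (\ref{frob}), yields
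\[
\ln Z(p')~\le~\big(\kappa+C\ln(1/\zeta)\big)\big(N(t)+t^2|E|\big).
\]
If $Q=2$, then $L(p')=\ln Z(p')$. If $Q>2$, then $s-1>s_Q-1>0$. In this case we apply Lemma~\ref{lem:cyclic} at $p'$, with $R$ a large enough constant multiple of $1/\zeta$ to make its first error term at most $\Delta/2$. In both cases we arrive at
\[
L(p)~\le~(\kappa+C\omega)\big(N(t)+t^2|E|\big)-\Delta/2 .
\]
If $p$ is small enough in terms of $Q$, $s$ and $\zeta$, then $(\kappa+C\omega)t^2|E|\le\Delta/2$, and so $L(p)\le(\kappa+C\omega)N(t)$. It follows that no graph is critical for $K=\max\{2Q,\kappa+C\omega\}$. This proves the proposition. \qed

\subsection{Proofs of Lemmas~\ref{lem:mf}, \ref{lem:perc} and \ref{lem:cyclic}}

\subsubsection*{Proof of Lemma~\ref{lem:mf}}
Let $F=\|W\|_F^2$, $a=Q/\sqrt{Q-1}$ and $\lambda_0=1/(3a^2)$. Split $W=W_++W_0+W_-$ according to whether the eigenvalue is above $\lambda_0$, in $[-\lambda_0,\lambda_0]$, or below $-\lambda_0$. Let $B=W_0+W_-$. We claim that for every vector $h$,
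\begin{equation}\label{field}
\ln\E e^{\frac12\xi^\top B\xi+h^\top\xi}~\le~\max_m\Big\{\frac12m^\top Bm+h^\top m-\sum_vI(m_v)\Big\}+CF .
\end{equation}

Let $m$ attain the maximum. It is an interior point, because $I'$ is infinite at the endpoints, so $I'(m_v)=(Bm+h)_v$. Put $y=\xi-m$. The product law with means $m$ has density $\exp\sum_v\big(I'(m_v)y_v+I(m_v)\big)$. After changing to this law, the left hand side of (\ref{field}) becomes the maximum plus $\ln\E e^{\frac12y^\top By}$, where now the $y_v$ are independent, centered, and bounded by $a$ in absolute value. Also $y^\top By\le y^\top W_0y$.

The diagonal of $W_0$ is minus that of $W_++W_-$, a matrix of trace norm at most $F/\lambda_0$. So the diagonal terms contribute at most $a^2F/\lambda_0$ to $y^\top W_0y$. For the other terms we decouple, as in \cite{RV}. The off-diagonal part of $\frac12y^\top W_0y$ is the average, over all $U\subseteq V$, of $2y_U^\top D_U\,y_{V\setminus U}$, where $D_U$ is the $U\times(V\setminus U)$ block of $W_0$. By Jensen's inequality it suffices to treat a fixed $U$. Let $\sigma_i\le\lambda_0$ be the singular values of $D_U$, and let $\gamma,\gamma'$ be independent standard Gaussian vectors. Applying the bound $\E e^{xy_v}\le e^{a^2x^2/2}$ first in $U$ and then in $V\setminus U$,
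\[
\E e^{2y_U^\top D_Uy_{V\setminus U}}~\le~\E e^{2a^2\gamma^\top D_U\gamma'}~=~\prod_i(1-4a^4\sigma_i^2)^{-1/2}~\le~e^{4a^4F}.
\]
This proves (\ref{field}).

Write $W_+=\sum_i\lambda_iw_iw_i^\top$ with orthonormal $w_i$. Then $e^{\frac12\xi^\top W_+\xi}=\E_\gamma e^{h^\top\xi}$, where $h=\sum_i\sqrt{\lambda_i}\,\gamma_iw_i$. For any $\epsilon>0$,
\[
h^\top m~\le~\frac12m^\top W_+m+\frac\epsilon2|m|^2+\sum_i\frac{\lambda_i\gamma_i^2}{2(\lambda_i+\epsilon)} .
\]
Substituting this in (\ref{field}) and integrating over $\gamma$, we get
\[
\ln\E e^{\frac12\xi^\top W\xi}\le\max_m\Big\{\frac12m^\top Wm+\frac\epsilon2|m|^2-\sum_vI(m_v)\Big\}+\frac12\sum_i\ln\Big(1+\frac{\lambda_i}\epsilon\Big)+CF .
\]
Choose $\epsilon$ so that $1-\epsilon s_Q=1/(1+\zeta)$. Since every $\lambda_i$ exceeds $\lambda_0$, the sum over $i$ is at most $CF\ln(1/\zeta)$. Since $m_v^2/2\le s_QI(m_v)$, the maximum here is at most $1/(1+\zeta)$ times the maximum in the lemma, which is nonnegative. \qed

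\subsubsection*{Proof of Lemma~\ref{lem:perc}}
Let $W=tA$ and $\Phi(\theta)=\frac12\theta^\top W\theta-\sum_vJ(\theta_v)$. Replace each edge by an independent Poisson number of copies, with mean $t$, and let $N^*$ be the expected nullity of the resulting multigraph. An edge has at least one copy with probability at most $t$, and its expected number of further copies is at most $t^2$. So $N^*\le N(t)+t^2|E|$, and it suffices to show that $N^*\ge\max\Phi$.

Consider the branching process in which an individual of type $u$ has independent Poisson numbers of children of each type $v$, with means $W_{uv}$. Its total progeny, starting from type $v$, stochastically dominates the number $n_v$ of vertices in the component of $v$. For $0<z<1$, let $f_v(z)$ be the generating function of this progeny. Then $f_v=z\exp(-(W(\mathbf 1-f))_v)$, so $f_v'=f_v/z+f_v\,(Wf')_v$. Summing over $v$, we see that $\sum_vf_v/z$ is the derivative of $\sum_vf_v-\frac12f^\top Wf$.

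We have $f(0)=0$ and $f(1-)=\mathbf 1-\vartheta$, where the vector $\vartheta$ of survival probabilities is the largest solution in $[0,1]^V$ of
\begin{equation}\label{fixedpt}
(W\theta)_v=-\ln(1-\theta_v),\qquad v\in V .
\end{equation}
Thus the expected number of components is
\[
\sum_v\E\frac1{n_v}=\int_0^1\sum_v\E z^{n_v}\,\frac{dz}z~\ge~\sum_v(1-\vartheta_v)-\frac12(\mathbf 1-\vartheta)^\top W(\mathbf 1-\vartheta).
\]
Adding $\frac12\mathbf 1^\top W\mathbf 1-|V|$ and using (\ref{fixedpt}), we obtain
\[
N^*~\ge~\frac12\vartheta^\top W\vartheta+(\mathbf 1-\vartheta)^\top W\vartheta-\sum_v\vartheta_v~=~\Phi(\vartheta).
\]

It remains to see that $\vartheta$ maximizes $\Phi$. The derivative $\partial_v\Phi=(W\theta)_v+\ln(1-\theta_v)$ is nonnegative at $\theta_v=0$ and is $-\infty$ at $\theta_v=1$, so any maximizer solves (\ref{fixedpt}). On solutions, $\Phi(\theta)=\sum_v\big(\frac12\theta_vJ'(\theta_v)-J(\theta_v)\big)$. This is a power series with nonnegative coefficients, so the largest solution gives the largest value. \qed

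\subsubsection*{Proof of Lemma~\ref{lem:cyclic}}
Let $\mu$ be the law of $S\sim p$ tilted by $Q^{\nu(S)}$, and let $Y$ be the number of components of $(V,S)$ that contain a cycle. By (\ref{rank2}) and Jensen's inequality, $Z(p)e^{-L(p)}\ge\E_\mu Q^{-Y}\ge Q^{-\E_\mu Y}$. So we have to bound $\E_\mu Y$. We will use the fact that $\mu(S\cup e)\le2Qp\,\mu(S)$ for $e\notin S$.

Call a component small if it has at most $R$ vertices. The other components contribute at most $\E_\mu|S|/R\le2Qp|E|/R$. Let $W=pA$, and let $P_{uv}$ be the $\mu$-probability that $u$ and $v$ lie in the same small component (we allow $u=v$). The matrix $P$ is symmetric and nonnegative, with row sums at most $R$, so its operator norm is at most $R$.

A small component containing a cycle has an edge $uv$ whose removal leaves $u$ and $v$ in the same small component. So such components contribute at most $2Qp\sum_{uv\in E}P_{uv}=Q\operatorname{tr}(WP)$. Similarly, removing the last edge of a path from $u$ to $v$ shows that $P_{uv}\le2Q(PW)_{uv}$ for $u\ne v$. Since $W$ is nonnegative with zero diagonal, $\operatorname{tr}(WP)\le2Q\operatorname{tr}(WPW)\le2QR\,\|W\|_F^2$. \qed

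\section{Proof of Theorem~\ref{thm:fixed}}\label{sec:fixed}

\subsection{The lower bounds}

Replacing each edge of a graph by a path of length $k$ turns $L(p)$ and $N(t)$ into $L(p^k)$ and $N(t^k)$. Hence $K_Q(p,t)\ge K_Q(p^k,t^k)$.

For $t\le p$, this gives $K_2(p,t)\ge K_2(p,p)\ge K_2(p^k,p^k)$. By Theorem~\ref{thm:sparse} the last quantity tends to infinity with $k$, so $K_2(p,t)=\infty$.

For $Q>2$, fix $1<s<s_Q$, and take $k$ so large that $sp^k<1$ and $K_Q(p^k,sp^k)=\infty$. Then $t=s^{1/k}p$ proves the second claim.

For the third claim, choose $t<\rho'<\rho<\log_2(1+p)$, and let $M$ be given by the columns of a uniformly random binary $\lceil\rho n\rceil\times n$ matrix. Since $\nu(S)\ge|S|-\lceil\rho n\rceil$, we always have $L(p)\ge n\ln(1+p)-\lceil\rho n\rceil\ln2=\Omega(n)$. On the other hand, $\nu(T)$ is at most the number of nonzero kernel vectors supported in $T$. So the average of $N(t)$ over the matrix is at most $n\Pr\{|T|>\rho'n\}+2^{(\rho'-\rho)n}=o(1)$.

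\subsection{The upper bound for graphs}

Let $Q=2$, $p<t$ and $\beta=t/p-1$. Suppose that there are critical graphs $G=(V,E)$ for arbitrarily large $K$. By Lemma~\ref{lem:critical}, their girth tends to infinity with $K$, and $N(t)\le|E|/K$. We will reach a contradiction by showing that $N(t)/|E|$ is bounded away from zero.

Identifying vertices from different components does not change the matroid, so we may take $G$ connected. By (\ref{growth}) with $p'=1$, we have $\nu(E)\ge L(1)\ge\beta(1-p)|E|/2$. As $|E|$ is large, this gives
\begin{equation}\label{excess}
|E|-|V|=\nu(E)-1\ge\beta(1-p)|E|/4 .
\end{equation}
Choose an integer $\ell\ge1$ with $\beta(t/p)^\ell\ge2$, and put
\[
D=\lceil2t^{-\ell}\rceil,\qquad\delta=D^{-2},\qquad c=(t\delta)^3\beta(1-p)/6 .
\]
Let $k\ge2/c$ be a multiple of $\ell$. These numbers depend only on $p$ and $t$, so we may assume that all balls of radius $k+1$ in $G$ are trees. By a \emph{continuation} of a directed edge $e=vu$ we mean a path in $G\setminus e$ starting at $u$.

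First we show that every directed edge $e=vu$ has at least $D$ continuations of length $\ell$. This is a path expansion in the manner of Fisher \cite{Fisher}. For a set $X$ of vertices, let $z(X)$ be the sum of $p^{|F|}$ over the sets $F\subseteq E\setminus e$ whose set of odd degree vertices is $X$. A set $S$ contains either $2^{\nu(S)}$ such sets $F$ or none. Hence $z(X)\le z(\emptyset)$, and $g_e(p)=z(\{u,v\})/z(\emptyset)$. Each $F$ counted by $z(\{u,v\})$ contains a path from $u$ to $v$, and so contains a continuation of length $\ell$. The sets $F$ containing a given continuation, which ends at $w$ say, contribute at most $p^\ell z(\{w,v\})\le p^\ell z(\emptyset)$. Since $g_e(p)>\beta$, there are more than $\beta p^{-\ell}\ge2t^{-\ell}$ continuations.

Next we show, by induction on $j\le k/\ell$, that every directed edge has a continuation of length $j\ell$ inside $T\sim t$ with probability at least $\delta$. The case $j=0$ is trivial. For the step, fix $D$ continuations of length $\ell$. The events that their last edges can be continued inside $T$ for $(j-1)\ell$ more steps have probability at least $\delta$. They are independent of each other and of the edges of the $D$ paths. For a lower bound we may take each of these probabilities to be exactly $\delta$. Inclusion-exclusion then gives success probability at least $Dt^\ell\delta-D^2\delta^2/2\ge\delta$.

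Let $X_v$ be the number of edges at $v$ that begin a path of length $k+1$ from $v$ inside $T$. Each edge at $v$ does so independently, with probability at least $t\delta$. Grouping these edges into disjoint triples, we see that $\E(X_v-2)_+\ge\lfloor\deg(v)/3\rfloor(t\delta)^3\ge(\deg(v)-2)(t\delta)^3/3$. By (\ref{excess}),
\[
\sum_v\E(X_v-2)_+~\ge~c|E| .
\]

We finish with a count of branch points, similar to that of Burton and Keane \cite{BK}. Let $T_0=T$, and obtain $T_{i+1}$ from $T_i$ by deleting all edges incident to vertices of degree one. A vertex has degree one in at most one $T_i$, so some $T_i$ with $i<k$ has at most $|V|/k$ vertices of degree one. If $X_v\ge2$, then each round shortens each of the $X_v$ paths from $v$ by at most one edge, so $v$ has degree at least $X_v$ in this $T_i$. Therefore
\[
\nu(T)~\ge~\nu(T_i)~\ge~\frac12\sum_{v:\,\deg_{T_i}(v)>0}\big(\deg_{T_i}(v)-2\big)~\ge~\frac12\Big(\sum_v(X_v-2)_+-\frac{|V|}k\Big).
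\]
Taking expectations and using $|V|\le|E|$, we get $N(t)\ge c|E|/4$. This is the required contradiction.

\subsection{The upper bound for regular matroids}

We use Seymour's theorem \cite{Seymour}: a regular matroid which is not graphic, cographic, or the matroid $R_{10}$ (whose nullity is $5$) is a $j$-sum for some $j\in\{1,2,3\}$. In particular, its ground set has a partition $(X,Y)$ with $|X|,|Y|\ge2^{j-1}$ and
\[
\lambda(X):=r(X)+r(Y)-r(E)=\nu(E)-\nu(X)-\nu(Y)\le j-1 .
\]

Let $Q=2$, $p'=(p+t)/2$ and $K'=K_2(p',t)$, which we now know to be finite. We claim that if a regular matroid $M$ has a circuit, and all its circuits have at least $R$ elements, then
\begin{equation}\label{additive}
L_M(p')~\le~K'N_M(t)+7|E|/R-2 .
\end{equation}

We use induction on $|E|$. Suppose first that $E$ has a partition into two dependent sets $X,Y$ with $\lambda(X)\le2$. For any $S$, the difference $\nu(S)-\nu(S\cap X)-\nu(S\cap Y)$ is the dimension of the intersection of the spans of $S\cap X$ and $S\cap Y$ in a binary representation, so it lies between $0$ and $2$. Hence $L_M\le L_{M|X}+L_{M|Y}+2$ and $N_M\ge N_{M|X}+N_{M|Y}$, and (\ref{additive}) follows from the induction hypothesis.

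Suppose now that there is no such partition. Let $M_0$ be obtained by deleting the coloops of $M$ and contracting all but one element of each series class. Then $M_0$ has no such partition either, since a partition of $M_0$ extends to $M$ with the same nullities. The dual of $M_0$ is simple and binary. An independent set $X$ of $M_0$ has dual rank $\lambda(X)$, and therefore $|X|<2^{\lambda(X)}$. So both parts of a partition of $M_0$ as in Seymour's theorem would be dependent. We conclude that $M_0$ is graphic, cographic or $R_{10}$, and hence that $M$ is graphic, cographic or of nullity $5$.

If $M$ is graphic, then $L_M(p')\le K'N_M(t)$. If $M$ is the cographic matroid of a connected graph, then all degrees in that graph are at least $R$, so $\nu(E)\le2|E|/R$. Since $L_M(p')\le\nu(E)$ and $|E|\ge R$, in all three cases $L_M(p')\le K'N_M(t)+5|E|/R$. This implies (\ref{additive}).

Finally, let $M$ be regular and critical for $(p,t,K)$, and let $R$ be the size of its smallest circuit. By (\ref{growth}) and (\ref{additive}), $\beta(p'-p)/2\le K'/K+7/R$. By Lemma~\ref{lem:critical}, $R$ tends to infinity with $K$, so this is impossible for large $K$. \qed

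\section{Remaining proofs}\label{sec:rest}

\subsubsection*{Proof of Lemma~\ref{lem:calc}}
The first inequality goes back to Hoeffding \cite{Hoeffding}. We prove it because we need the cases of equality. Let $\phi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}$ be the relative entropy of a sign with mean $x$ with respect to a fair sign. With $x_0=2/Q-1$ and $x=x_0+2m\sqrt{Q-1}/Q$, we have $I(m)=\phi(x)-\phi(x_0)-\phi'(x_0)(x-x_0)$.

Let $\alpha=\phi'(x_0)/(2x_0)$, with $\alpha=1/2$ if $Q=2$. Since $\phi$ is a strictly convex function of $x^2$, we have $\phi(x)-\phi(x_0)\ge\alpha(x^2-x_0^2)$, with equality exactly at $x=\pm x_0$. Hence
\[
I(m)~\ge~\alpha(x-x_0)^2~=~m^2/(2s_Q),
\]
with equality exactly at $m=0$ and at $m_*=(Q-2)/\sqrt{Q-1}$. In particular, $\Lambda(c)=0$ for $c\le1/s_Q$.

Let $y\downarrow0$. For $Q>2$, the right derivative of $\Lambda$ at $1/s_Q$ is the largest value of $m^2/2$ over the maximizers, namely $m_*^2/2$. So $\Lambda((1+y)/s_Q)\sim I(m_*)\,y$, where $I(m_*)=(1-2/Q)\ln(Q-1)$. For $Q=2$, the expansion $I(m)=m^2/2+m^4/12+\cdots$ gives $\Lambda(1+y)\sim3y^2/4$. Likewise, $J(\theta)=\theta^2/2+\theta^3/6+\cdots$ gives $\Gamma(c)=0$ for $c\le1$, and $\Gamma(1+y)\sim2y^3/3$. Both functions are continuous and nondecreasing, and as $c\to\infty$ we have $\Lambda(c)\sim(Q-1)c/2$ and $\Gamma(c)\sim c/2$. These facts prove every claim but the last.

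For the last claim, let $s=(1+\eta)s_Q$ and $c=(1+y)/s_Q$. When $y$ is bounded away from zero, $\Lambda(c)/\Gamma(sc)$ is bounded uniformly in $\eta$. When $y$ and $\eta$ tend to zero, this ratio is asymptotic to
\[
\frac{9y^2}{8(y+\eta)^3}\quad(Q=2),\qquad\qquad\frac{3I(m_*)\,y}{2(y+\eta)^3}\quad(Q>2).
\]
The maxima, at $y=2\eta$ and $y=\eta/2$ respectively, are $1/(6\eta)$ and $2I(m_*)/(9\eta^2)$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:tail}}
If $K_Q(p,t)$ is finite, then $(p,t)$ admits base $Q$, by Markov's inequality. Conversely, suppose that $(p,t)$ admits base $Q$ with constant $K$, and let $2\le Q_1<Q$. Summing the tail bound, we get for every graph that
\[
\E_{S\sim p}Q_1^{\nu(S)}~\le~Q_1^{KN(t)}\sum_{j\ge0}Q_1^{j+1}Q^{-j}.
\]
Apply this to $n$ disjoint copies of a graph, take $n$-th roots, and let $n\to\infty$. The convergent sum disappears, and $K_{Q_1}(p,t)\le K\ln Q_1$. The claims now follow from Theorems~\ref{thm:fixed} and~\ref{thm:sparse}, taking $Q_1\in(2,Q)$ and $Q_1\in(Q^*,Q)$ for the two negative statements. \qed

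\subsubsection*{Proof of Corollary~\ref{cor:weights}}
For the first claim, Theorem~\ref{thm:fixed} gives $b_i\le2^{o(n)}p^{-i}\le2^{o(n)}(t/p)^n\,t^{-i}$ for each fixed $p<t$. Now let $p$ tend to $t$ sufficiently slowly.

For the second, choose $0<Q_0<1$ so close to $1$ that the number $t_1\le t$ defined by $1-t+tQ_0=Q_0^{t_1}$ exceeds $p$. We claim that for every matroid,
\begin{equation}\label{small-base}
\ln\E_{T\sim t}Q_0^{\nu(T)}~\le~\ln Q_0\cdot N(t_1).
\end{equation}
Denote the left hand side by $L^0_M$. A loop adds $t_1\ln Q_0$ to both sides. For any other element $e$, the identities (\ref{del}) and (\ref{con}), which hold for any positive base, show that $u=L^0_{M/e}-L^0_{M\setminus e}$ lies in $[\ln Q_0,0]$ and that $L^0_M=L^0_{M\setminus e}+\ln(1-t+te^u)$. By convexity, $\ln(1-t+te^u)\le t_1u$ on this interval. So $L^0_M\le(1-t_1)L^0_{M\setminus e}+t_1L^0_{M/e}$, and (\ref{small-base}) follows by induction.

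By assumption, the left hand side of (\ref{small-base}) is at least $-\ln2$. Hence $N(t_1)\le\ln2/\ln(1/Q_0)$, and Theorem~\ref{thm:fixed}, applied to the pair $p<t_1$, bounds $\ln\sum_ib_ip^i$ in terms of $p$ and $t$ alone. \qed

\begin{thebibliography}{99}
\bibitem{AHO} O. S. Abawonse, J. H\k{a}z{\l}a, and R. O'Donnell, \emph{Generalized Samorodnitsky noisy function inequalities, with applications to error-correcting codes}, STOC 2026.
\bibitem{BM} A. Basak and S. Mukherjee, \emph{Universality of the mean-field for the Potts model}, Probab. Theory Related Fields 168, 2017.
\bibitem{BBC} F. Bencs, M. Borb\'enyi, and P. Csikv\'ari, \emph{Random cluster model on regular graphs}, arXiv:2205.06565.
\bibitem{BGJ} B. Bollob\'as, G. Grimmett, and S. Janson, \emph{The random-cluster model on the complete graph}, Probab. Theory Related Fields 104, 1996.
\bibitem{BK} R. M. Burton and M. Keane, \emph{Density and uniqueness in percolation}, Comm. Math. Phys. 121, 1989.
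\bibitem{DZ} L. Decreusefond and G. Z\'emor, \emph{On the error-correcting capabilities of cycle codes of graphs}, Combin. Probab. Comput. 6, 1997.
\bibitem{Eldan} R. Eldan, \emph{Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation}, Probab. Theory Related Fields 176, 2020.
\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, \emph{On the evolution of random graphs}, Publ. Math. Inst. Hungar. Acad. Sci. 5, 1960.
\bibitem{ES} P. Erd\H{o}s and H. Sachs, \emph{Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl}, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg 12, 1963.
\bibitem{Fisher} M. E. Fisher, \emph{Critical temperatures of anisotropic Ising lattices. II. General upper bounds}, Phys. Rev. 162, 1967.
\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, \emph{Correlation inequalities on some partially ordered sets}, Comm. Math. Phys. 22, 1971.
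\bibitem{HKMU} H. Hassani, S. Kudekar, M. Mondelli, and R. Urbanke, \emph{A sharp Bhattacharyya entropy inequality for binary linear codes}, arXiv:2612.21208.
\bibitem{HSS} J. H\k{a}z{\l}a, A. Samorodnitsky, and O. Sberlo, \emph{On codes decoding a constant fraction of errors on the BSC}, STOC 2021.
\bibitem{Hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. 58, 1963.
\bibitem{Lyons} R. Lyons, \emph{The Ising model and percolation on trees and tree-like graphs}, Comm. Math. Phys. 125, 1989.
\bibitem{NZ} P. Nelson and S. H. M. van Zwam, \emph{The maximum-likelihood decoding threshold for cycle codes of graphs}, arXiv:1504.05225.
\bibitem{RV} M. Rudelson and R. Vershynin, \emph{Hanson-Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab. 18, 2013.
\bibitem{Sam1} A. Samorodnitsky, \emph{An upper bound on $\ell_q$ norms of noisy functions}, IEEE Trans. Inform. Theory 66(2), 2020. arXiv:1809.09696.
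\bibitem{Sam2} A. Samorodnitsky, \emph{An improved bound on $\ell_q$ norms of noisy functions}, arXiv:2010.02721.
\bibitem{Seymour} P. D. Seymour, \emph{Decomposition of regular matroids}, J. Combin. Theory Ser. B 28, 1980.
\end{thebibliography}

\end{document}
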